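# An Exact Law Relating Misfit to Accuracy in Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization, a strong student is trained with the cross-entropy loss on labels from a weak teacher, and is then judged by its accuracy. Existing misfit-based theory bounds only surrogate losses, and its guarantee for classification uses a reversed objective and a convexified model. We show that under standard training of linear probes, misfit determines accuracy. Let $e_w$ and $e_s$ be the error rates of the teacher and the student. Let $m$ be the rate at which they disagree, and let $m_0$ be the rate at which the student disagrees with an independently trained copy of itself. For binary classification we prove that
$$\cos(\pi e_s)\cos(\pi m)=\cos(\pi e_w)\cos(\pi m_0),$$
up to an error that vanishes with the dimension. Thus the student beats its teacher precisely when it disagrees with the teacher more than with its own copy. The law holds for almost every task, at sample sizes proportional to the dimension, for non-Gaussian representations whose quadratic forms concentrate. It requires whitened strong features and a weakened form of realizability. We also prove a multi-class version, an inequality for features that are not whitened, and an identity for margin-weighted accuracy that allows nonlinear teachers. Examples show that neither concentration nor the restriction to typical tasks can be dropped.

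## 1 Introduction

Burns et al. [5] observed that a strong pretrained model, finetuned on the predictions of a weak model, is often more accurate than that weak model. They proposed this experiment as a model for human supervision of systems that exceed human ability. True labels are scarce in that setting. One would therefore like to tell whether the student has overtaken its teacher, and by how much, from quantities that need no true labels.

Misfit is the natural candidate. Charikar, Pabbaraju and Shiragur [6] showed that for the squared loss and a convex strong class, the student's gain is at least its misfit to the teacher. Mulgund and Pabbaraju [21] extended this to Bregman divergences. Their classification result trains a mixture of many logistic heads with the reverse KL divergence, which is a non-convex problem, and it bounds the cross-entropy of the result. Their experiments show accuracy increasing with misfit too, and they point out that their theory does not guarantee this. The procedure used in practice fits one head by ordinary cross-entropy on a finite sample and reports accuracy. To our knowledge, no misfit-based characterization of that procedure has been given.

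In this work we give one, and it is an equality. We train the student twice, on independent samples. For two classes and $\Phi(e)=-\log\cos(\pi e)$, the limiting law reads
$$\underbrace{\Phi(e_w)-\Phi(e_s)}_{\text{gain}}\;=\;\underbrace{\Phi(m)}_{\text{misfit}}\;-\;\underbrace{\Phi(m_0)}_{\text{self-disagreement}}.$$
The right-hand side needs only unlabeled data. For example, a teacher with $25\%$ error, a misfit of $20\%$ and a self-disagreement of $5\%$ give a student with $16.8\%$ error. When $m_0=0$, the law is the Pythagorean theorem for a right triangle on a sphere. The term $m_0$ accounts for misfit caused by sampling noise, which hurts the student. It also lets the law predict when weak-to-strong training fails.

No such statement holds for all distributions and all tasks: standard training can turn a $99\%$ accurate teacher into a student that is always wrong (Section 5.3). We therefore fix the representations and draw the task at random, as in the synthetic experiments of [6, 21]. Apart from normalization, our only distributional assumption is that quadratic forms of the representations concentrate. This allows Lipschitz networks of any depth on Gaussian inputs, and it allows many strongly non-Gaussian directions.

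The main difficulty is that training selects its own directions, in two successive stages, and could select non-Gaussian ones. We show that this is unlikely for any procedure that depends stably on the task and treats the classes symmetrically. The same argument handles teachers of any architecture, with no assumption on the weak representation. For these teachers we prove that with enough data the student gains in margin-weighted accuracy, by an amount that the misfit again determines.

## 2 Related Work

The closest works are [6, 21]. Xu et al. [26] remove convexity through a bias–variance decomposition, at the price of a residual term. Their bounds also concern Bregman risks. Sharper results are known for the squared loss [9, 19, 27], and Li and Cai [15] show that the gain cannot be identified from unlabeled data without assumptions. Guarantees for accuracy are known under expansion conditions [14] and for spiked Gaussian features [25]. Geng, Hansen and Li [11] consider a teacher and a student that share features. Assuming approximate ellipticity along the relevant plane, they show that early-stopped logistic training improves the student over its initialization. These works do not determine the student's accuracy from disagreement rates.

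Several of our ingredients are classical. With Gaussian or elliptical covariates, a misspecified link function still gives the correct regression direction [4, 16]. For Gaussian features and infinite data, our identities follow quickly from that fact. The four-term form of the law is an instance of Spearman's correction for attenuation [22], and disagreement between training runs is used to estimate test error in [13]. Typical linear projections are nearly Gaussian [8, 12, 23]. We extend this to learned directions using Stein kernels built from the Gaussian covariance identity, as in [7]; see [17] for related work on bilinear forms. Our concentration condition comes from random matrix theory [1, 29], and our leave-one-out argument follows the method of El Karoui [10]. The universality theorem of [20] assumes normality along the directions that training may select, and such normality can fail [18, 28]. Here we prove it for typical tasks.

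## 3 Preliminaries

### 3.1 Weak-to-strong Generalization

There are $c\ge2$ classes and an input $X\sim P_X$. We fix finite-dimensional representations $h^\star$ (ground truth), $h_s$ (strong) and $h_w$ (weak). Each is scaled so that its second moment matrix has operator norm $1$. Let $z$ be their concatenation at $X$, and set
$$\Sigma=\mathbb E[zz^\top],\qquad d=\operatorname{tr}\Sigma .$$
Then $1\le\|\Sigma\|_{\rm op}\le3$. The number $d$ is an effective dimension, and the ambient dimensions may be much larger.

Let $\sigma$ be the softmax and let $\Pi=I-\mathbf 1\mathbf 1^\top/c$. The **task** is a matrix $\Xi$ with $c$ columns and independent $\mathcal N(0,1/d)$ entries. The true logits are $g=\Pi\Xi^\top h^\star$, and the true label is their argmax.

The **teacher** is a random function $y$ from inputs to probability vectors, which may depend on the task. It is a *linear probe* if $y=\sigma(w)$, where $w=W^\top h_w$ and $W\mathbf 1=0$. The **student** draws fresh independent inputs $X_1,\dots,X_n$ and outputs $s=\Theta^\top h_s$, where $\Theta$ minimizes
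$$\frac1n\sum_{i=1}^n\mathrm{XE}\big(y(X_i)\,\|\,\sigma(\Theta^\top h_s(X_i))\big)+\frac\lambda2|\Theta|^2. \tag{1}$$
Here $\mathrm{XE}(p\|q)=-\sum_kp_k\log q_k$. The **twin** $s'$ is trained in the same way, from the same teacher, on an independent sample.

### 3.2 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms. For functions of the input, $\langle f,f'\rangle=\mathbb E_X[f(X)^\top f'(X)]$ and $\|f\|^2=\langle f,f\rangle$. Their correlation is $\rho(f,f')=\langle f,f'\rangle/(\|f\|\|f'\|)$. The coordinates of a logit function always sum to zero. We write $\hat f$ for the one-hot vector of $\arg\max f$, with ties broken by a fixed rule. The four rates of interest are
$$e_w=\Pr_X[\hat w\ne\hat g],\quad e_s=\Pr_X[\hat s\ne\hat g],\quad m=\Pr_X[\hat s\ne\hat w],\quad m_0=\Pr_X[\hat s\ne\hat s'].$$

The *regret* of labels $y$ against logits $f$ is
$$\operatorname{reg}(y\mid f)=1-\langle y,f\rangle/\langle\hat f,f\rangle\ \ge 0.$$
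It equals $0$ for $y=\hat f$ and $1$ for uniform guessing. For binary hard labels, it is twice the disagreement rate when each input is weighted by its margin under $f$.

The kernel operator of the strong representation is $Kf=\mathbb E[h_sf^\top]^\top h_s$. It satisfies $0\preceq K\preceq I$. We call $h_s$ *whitened* if $\mathbb E[h_sh_s^\top]=I$. In that case $K$ is the orthogonal projection onto linear functions of $h_s$. Whitening needs no labels and does not change the strong class.

### 3.3 Homogeneity and Stability

**Definition 3.1 (Homogeneity).** For $\chi\in[d^{-1/2},1]$, the vector $z$ is *$\chi$-homogeneous* if every square matrix $A$ satisfies
$$\mathbb E\,|z^\top Az-\operatorname{tr}(A\Sigma)|\le\chi d\,\|A\|_{\rm op}.$$

The left side is always at most $2d\|A\|_{\rm op}$, so $\chi$ measures the improvement over the trivial bound.

A map is *equivariant* if it commutes with permutations of the classes.

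**Definition 3.2 (Stability).** Let $L\ge1$. A teacher $y$ is *$(L,\delta)$-stable* if there are a random variable $\omega$, independent of $\Xi$, and equivariant $L$-Lipschitz maps $y_\omega$ from tasks to teachers, such that $\mathbb E\|y-y_\omega(\Xi)\|\le\delta$. A head $W$ is *$(L,\delta)$-stable* if the same holds for heads $W_\omega(\Xi)$ in the Frobenius norm.

Typically $\omega$ consists of the teacher's training inputs. The samples of the student and twin are independent of $(\Xi,\omega,y,W)$.

**Standing assumptions.** The vector $z$ is $\chi$-homogeneous. A parameter $M\ge\max(c,\log d)$ satisfies
$$\mathbb E|h^\star|^2\ge d/M,\qquad n\ge d/M,\qquad 1/M\le\lambda\le M,$$
and $|W|\le M$ if the teacher is a linear probe. The letter $C$ denotes constants that depend only on $c$. Our error term is
$$\varepsilon=M^C\eta^{1/C},\qquad\text{where }\eta=L^3\chi+\delta .$$
Probabilities in the theorems are over the task, the teacher and the samples.

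## 4 Main Results

We begin with teachers of arbitrary form. Put $r_w=\operatorname{reg}(y\mid g)$ and $r_s=\operatorname{reg}(\hat s\mid g)$. The misfit $r_m=\operatorname{reg}(y\mid s)$ is the teacher's regret as judged by the student.

**Theorem 4.1 (Misfit–Gain Identity for General Teachers).** *Omit $h_w$ from $z$, and add $d/n$ to $\eta$. Suppose that:*

1. *(Stability) $y$ is $(L,\delta)$-stable;*
2. *(Whitening) $h_s$ is whitened;*
3. *(Realizability) $h^\star$ is a linear function of $h_s$.*

*Then with probability at least $1-\varepsilon$, if $r_w\le1-1/M$, we have $r_s\le r_w+\varepsilon$ and*
$$\big|\,(r_w-r_s)-(1-r_s)\,r_m\,\big|\le\varepsilon .$$

*Proof Sketch.* The student's head is close to an equivariant Lipschitz function of the task. We show that the logits of such heads are nearly Gaussian over inputs, and that the softmax acts on them as a scalar in the optimality condition. Hence $s$ is nearly proportional to the projection of $y-\mathbf 1/c$ onto the strong class. Computing the three regrets gives $1-r_w\approx(1-r_s)(1-r_m)$. See Appendix A.3. ∎

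The teacher may give hard or soft labels. For soft labels, $r_w$ is the regret of sampling from them.

Our main theorem concerns ordinary accuracy, and it allows $n$ to be of order $d$.

**Theorem 4.2 (Misfit–Accuracy Law).** *Let $c=2$. Suppose that:*

1. *(Stability) the teacher is a linear probe with an $(L,\delta)$-stable head;*
2. *(Whitening) $h_s$ is whitened;*
3. *(Dominance) the residual of the least-squares regression of $h^\star$ on $h_s$ is orthogonal to every coordinate of $h_w$.*

*Then with probability at least $1-\varepsilon$, if $e_w\le\frac12-\frac1M$ and $\|w\|\ge\frac1M$, we have $m,m_0<\frac12$ and*
$$\left|\,\cos(\pi e_s)-\cos(\pi e_w)\,\frac{\cos(\pi m_0)}{\cos(\pi m)}\,\right|\le\varepsilon. \tag{2}$$

*Proof Sketch.* Each pair among $g,w,s,s'$ is nearly jointly Gaussian, so each cosine is nearly a correlation. A leave-one-out analysis shows that $s\approx\alpha Kw+\text{noise}$ for some $\alpha>0$. The noise need not be small, but it is nearly orthogonal to $g$, $w$ and $s'$. Put $\kappa=\alpha\|Kw\|/\|s\|$. Then
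$$\rho(g,s)\approx\kappa\rho(g,Kw),\qquad\rho(w,s)\approx\kappa\rho(w,Kw),\qquad\rho(s,s')\approx\kappa^2.$$
Dominance gives $\rho(g,Kw)\rho(w,Kw)=\rho(g,w)$, and $\kappa$ cancels. ∎

Appendix A.6 proves the theorem for every $c$, with $\cos(\pi\,\cdot)$ replaced by a function that depends only on $c$.

Dominance says that the weak features do not correlate with the part of the task that the strong features miss. It follows from realizability. It also allows label noise, modeled by independent centered coordinates in $h^\star$. Stability holds for a teacher trained by logistic regression on true labels (Proposition 5.1), and then the error is $M^C\chi^{1/C}$.

**Corollary 4.3 (When the Student Wins).** *Under the conditions of Theorem 4.2, with probability at least $1-\varepsilon$,*
$$\begin{aligned}
m\ge m_0&\ \Longrightarrow\ e_w-e_s\ge\tfrac\pi2\cos(\pi e_w)\,(m^2-m_0^2)-\varepsilon,\\
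m\le m_0&\ \Longrightarrow\ e_s-e_w\ge\tfrac\pi4\cos(\pi e_w)\,(m_0^2-m^2)-\varepsilon .
\end{aligned}$$

The law also gives a rule for model selection without true labels. Among a fixed number of students of one teacher that satisfy the hypotheses, the most accurate one maximizes $\cos(\pi m_0)/\cos(\pi m)$, up to the error term.

Without whitening, regularization filters the teacher's logits unevenly. The student can then improve even on a teacher that it is able to represent. In this case the law becomes an inequality.

**Theorem 4.4 (Misfit–Accuracy Inequality).** *Let $c=2$, and assume only condition 1 of Theorem 4.2. Put $\beta=\|g-Kg\|/\|g\|$. With probability at least $1-\varepsilon$, if $\cos(\pi e_w)\ge\beta+\frac1M$ and $\|w\|\ge\frac1M$, we have*
$$\cos(\pi e_s)\ \ge\ \big(\cos(\pi e_w)-\beta\big)\,\frac{\cos(\pi m_0)}{\cos(\pi m)}-\varepsilon .$$
*If $g=\Theta_*^\top h_s$, $\lambda\le1$ and $n\ge d/\lambda$, the same holds with $\beta=C\lambda^{1/4}|\Theta_*|/\|g\|$.*

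## 5 Examples

### 5.1 Homogeneous Representations

**Deep networks.** Let $X$ be standard Gaussian and let $z$ be an $\ell$-Lipschitz function of $X$. The gradient of $z^\top Az$ has norm at most $2\ell\|A\|_{\rm op}|z|$. By the Gaussian Poincaré inequality, we may take $\chi=\max(1,2\ell)/\sqrt d$. This does not depend on the depth or on how the weights were obtained.

**Independent factors.** Let $z=B\xi$, where $\xi$ has independent standardized coordinates with bounded fourth moments. Then $\operatorname{Var}(z^\top Az)=O(|B^\top AB|^2)=O(d\|A\|_{\rm op}^2)$. Hence $\chi=O(d^{-1/2})$.

**Low-dimensional structure.** Adding an arbitrarily dependent vector $z_1$ with $\mathbb E|z_1|^2\le\gamma d$, for small $\gamma$, increases $\chi$ by $O(\sqrt\gamma)$. This follows from Cauchy–Schwarz. Thus intercepts, clusters and heavy tails in a subspace of dimension much smaller than $d$ are allowed.

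### 5.2 Stable Teachers

**Proposition 5.1.**

1. *Let $y=\mathcal T(\hat g)$, where $\mathcal T$ is an equivariant map on teachers that is $M$-Lipschitz for $\|\cdot\|$. Then $y$ is stable with $\eta\le M^C\chi^{1/12}$.*
2. *Let $W$ minimize the analogue of (1) on $h_w$, using $n_w\ge d/M$ true labels and a penalty in $[1/M,M]$. Then $|W|\le M$, and $W$ is stable with $\eta\le M^C\chi^{1/12}$.*
3. *Let $y$ be stable with $\eta\le1$. Suppose that for every $x>0$, the two largest entries of $y(X)$ are within $x$ with probability at most $Mx$. Then $\hat y$ is stable, with $\eta$ replaced by $M^C\eta^{1/12}$.*

Part 1 includes the posterior $y=\mathbb E_X[\hat g\mid h_w]$ for any measurable $h_w$. This is the ideal supervisor who sees only part of the input. The proof is in Appendix A.4.

### 5.3 Dropping the Assumptions

In these examples $c=2$, logits are identified with their difference, and $h^\star=h_s$. The task is $g=v^\top h_s$ with $v\neq0$. We let $n\to\infty$, so $m_0=0$.

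**Without homogeneity.** Let $\xi\sim\mathcal N(0,I_k)$ and $0<q<\frac12$. Before normalization, let $(h_s,h_w)=(\xi,\xi)$ with probability $1-q$, and $(h_s,h_w)=(2\xi/q,-\xi)$ otherwise. The teacher $w=v^\top h_w$ has error $q$. By rotational symmetry, the student's head is a multiple of $v$. The derivative of its objective at $0$ along $v$ is a positive multiple of
$$\big(2-(1-q)\big)\,\mathbb E\big[(\sigma(v^\top\xi)-\tfrac12)\,v^\top\xi\big]>0 .$$
So the multiple is negative, and $e_s=1$ for every task.

**Without typical tasks.** Take $k=1$ above, and append many independent standard Gaussian coordinates to the representations. Now $\chi=O(d^{-1/2})$. For the task given by the first coordinate, the student ignores the new coordinates by symmetry. It still has $e_s=1$.

**Without a linear probe teacher.** Let $h_s,\xi$ be independent standard Gaussian vectors of even dimension. Let $O_\varphi$ rotate each consecutive pair of coordinates by the angle $\varphi$. Consider two teachers.

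- The first outputs the sign of $(O_{\pi/4}v)^\top h_s$, flipped with probability $\frac14$ by an independent bit of the input.
- The second has logit $(O_\varphi v)^\top(h_s+\xi)$, where $\cos\varphi=\sqrt2\cos\frac{3\pi}8$.

By symmetry, the students point along $O_{\pi/4}v$ and $O_\varphi v$. In both cases $e_w=\frac38$ and $m=\frac14$. But $e_s=0.25$ in the first case and $e_s\approx0.318$ in the second. So no formula in the unweighted rates covers general teachers. This is why Theorem 4.1 weights by margins.

## 6 Conclusion and Future Work

Under our assumptions, the teacher's accuracy and two disagreement rates determine the accuracy of a student trained in the standard way. Unlike the loss inequality of [21], the result is not distribution-free, and Section 5.3 shows that it cannot be. Three questions remain. First, we have not optimized the exponents in $\varepsilon$, so the bounds are informative only for large $d$. What is the true rate? Second, we have run no experiments. How closely do pretrained representations and natural tasks follow (2)? Third, our student's representation is frozen. Does the criterion $m>m_0$ survive full finetuning?

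## A Appendix

### A.1 Conventions and Standard Facts

We write $a\lesssim b$ for $a\le M^Cb$. We write $Y\approx Y'$ if the norm of $Y-Y'$ is at most $M^C\eta^{1/C}$ outside an event of probability at most $M^C\eta^{1/C}$. A bound of this form on the expected norm suffices, by Markov's inequality. We may assume $\eta\le M^{-C_0}$ for any fixed $C_0$, since otherwise the theorems are vacuous for large $C$.

**Gaussian covariance identity** [2]. Let $\Xi'$ be an independent copy of $\Xi$, and put $\Xi_t=t\Xi+\sqrt{1-t^2}\,\Xi'$. For Lipschitz $f_1,f_2$,
$$\operatorname{Cov}(f_1(\Xi),f_2(\Xi))=\frac1d\int_0^1\mathbb E\langle\nabla f_1(\Xi_t),\nabla f_2(\Xi)\rangle\,dt. \tag{3}$$
In particular, an $\ell$-Lipschitz function of $\Xi$ has standard deviation at most $\ell/\sqrt d\le\ell\chi$.

**Second moments.** Cauchy–Schwarz gives $|\mathbb E[zf^\top]|\le\sqrt3\|f\|$ and $\|Kf\|\le|\mathbb E[h_sf^\top]|\le\|f\|$.

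**Softmax.** The Jacobian $J=\operatorname{diag}(\sigma)-\sigma\sigma^\top$ satisfies $0\preceq J\preceq I$, and derivatives of $\sigma$ of each order are bounded. Since $\operatorname{tr}J=1-|\sigma|^2\ge1-\max_k\sigma_k$, for every $\theta>0$ we have
$$|\hat u-\sigma(u/\theta)|_1\le2\operatorname{tr}J(u/\theta),\qquad|\hat u-\sigma(u/\theta)|^2\le4\operatorname{tr}J(u/\theta). \tag{4}$$
Let $\operatorname{gap}(u)$ be the difference between the two largest entries of $u$. Then $\operatorname{tr}J(u)=\sum_{k\ne l}\sigma_k\sigma_l$ is within a factor $C$ of $e^{-\operatorname{gap}(u)}$. For a standard Gaussian $N\in\mathbb R^c$, the probability that $\operatorname{gap}(N)\le x$ is within a factor $C$ of $\min(1,x)$. Hence for $\nu\ge0$,
$$\frac1{C(1+\nu)}\le\mathbb E\operatorname{tr}J(\nu N)\le\frac C{1+\nu}. \tag{5}$$

**Strong convexity.** Let $\mathcal L$ be the objective (1) or its population version, with minimizer $\Theta$. For every $\Theta_0$,
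$$|\Theta-\Theta_0|\le|\nabla\mathcal L(\Theta_0)|/\lambda. \tag{6}$$
The minimizer is equivariant in the labels and satisfies $\Theta\mathbf 1=0$. Comparison with $\mathcal L(0)$ gives $|\Theta|^2\le2\log(c)/\lambda$.

We also use the symmetrization, contraction, Khintchine and Efron–Stein inequalities [3]. We use the last in the form $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$, where $Y_i$ is any function of the sample that omits the $i$-th point.

### A.2 Stable Heads Have Gaussian Logits

Call a logit function $u=U(\Xi)^\top z$ *$\ell$-regular* if $U$ is equivariant, $\ell$-Lipschitz and satisfies $U\mathbf 1=0$. We always take $\ell\ge1$. A head on one block of $z$ is padded with zeros. For example, $g$ is $1$-regular.

The law of $\Xi$ is invariant under permutations of its columns, so a regular head has $\mathbb EU=0$. We will also use that a $c\times c$ matrix commuting with all permutations lies in the span of $I$ and $\mathbf 1\mathbf 1^\top$.

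**Lemma A.1 (Approximate Stein Identity).** *Let $v,v_1,\dots,v_k$ be $\ell$-Lipschitz vector-valued functions of $\Xi$, with $k\le2c$ and $\mathbb Ev=0$. Let $Y_j=v_j^\top z$, where $z$ is independent of $\Xi$. If the first and second derivatives of $\phi:\mathbb R^k\to\mathbb R$ are bounded by $A$, then*
$$\Big|\mathbb E[(v^\top z)\,\phi(Y)]-\sum_j\mathbb E[(v^\top z)Y_j]\;\mathbb E[\partial_j\phi(Y)]\Big|\le CA\ell^3\chi .$$

*Proof.* Apply (3) with $z$ fixed, and then average over $z$. This gives
$$\mathbb E[(v^\top z)\phi(Y)]=\sum_j\mathbb E[\partial_j\phi(Y)\,z^\top T_jz],\qquad T_j=\frac1d\int_0^1\mathbb E_{\Xi'}[Dv(\Xi_t)]\,Dv_j(\Xi)^\top dt,$$
where $D$ denotes the Jacobian. The matrix $T_j$ depends only on $\Xi$, and $\|T_j\|_{\rm op}\le\ell^2/d$. By homogeneity, replacing $z^\top T_jz$ with $\operatorname{tr}(T_j\Sigma)$ costs at most $A\ell^2\chi$.

We have $|\operatorname{tr}(T_j\Sigma)|\le\ell^2$, and $\Xi\mapsto\mathbb E_z\partial_j\phi(Y)$ is $CA\ell$-Lipschitz. Replacing this function with its mean therefore costs at most $CA\ell^3\chi$. Finally, the displayed identity with $\phi(Y)=Y_j$ shows that $\mathbb E\operatorname{tr}(T_j\Sigma)=\mathbb E[(v^\top z)Y_j]$. ∎

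For a positive semidefinite $2\times2$ matrix $Q$, let $N_Q$ be a centered Gaussian vector in $\mathbb R^c\times\mathbb R^c$ with covariance $Q\otimes\Pi/(c-1)$.

**Lemma A.2.** *Let $u_1,u_2$ be $\ell$-regular, and put $Q_{ij}=\mathbb E\langle u_i,u_j\rangle$. Then $\mathbb E|\langle u_i,u_j\rangle-Q_{ij}|\le C\ell^2\chi$. If the derivatives of $\phi$ of orders one to three are bounded by $A$, then*
$$\mathbb E_\Xi\big|\mathbb E_X\phi(u_1,u_2)-\mathbb E\phi(N_Q)\big|\le CA\ell^3\chi .$$

*Proof.* Applying (3) at each input gives $\mathbb E\|u_i\|^2\le C\ell^2$. The functions $\|u_i\pm u_j\|$ are $C\ell$-Lipschitz, so their standard deviations are at most $C\ell\chi$. The first claim follows by polarization.

Over both $\Xi$ and $X$, the vector $Y=(u_1(X),u_2(X))$ is centered. By equivariance it has the covariance of $N_Q$. Take $N_Q$ independent of $Y$, and put $Y^t=\sqrt t\,Y+\sqrt{1-t}\,N_Q$. Gaussian integration by parts gives
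$$\frac{d}{dt}\mathbb E\phi(Y^t)=\frac12\sum_i\Big(t^{-1/2}\,\mathbb E[Y_i\,\partial_i\phi(Y^t)]-\sum_j\mathbb E[Y_iY_j]\,\mathbb E[\partial_{ij}\phi(Y^t)]\Big).$$
By Lemma A.1, applied conditionally on $N_Q$, this is at most $CA\ell^3\chi$ in absolute value. Integrating bounds $|\mathbb E\phi(Y)-\mathbb E\phi(N_Q)|$. The claim follows because $\mathbb E_X\phi(Y)$ is $CA\ell$-Lipschitz in $\Xi$. ∎

Let $D_c(\rho)=\Pr[\hat N\ne\hat N']$, where $N,N'$ are jointly Gaussian standard vectors in $\mathbb R^c$ with cross-covariance $\rho I$. Sheppard's formula gives $D_2(\rho)=\arccos(\rho)/\pi$. Put $\gamma_c=\mathbb E[\max_kN_k]/\sqrt{c-1}$.

**Corollary A.3.** *Let $f_1\approx u_1$ and $f_2\approx u_2$ be logit functions. Suppose that, conditionally on a variable independent of $\Xi$, each $u_i$ is $\ell$-regular with $\ell\lesssim L$ and $\mathbb E_\Xi\|u_i\|^2\lesssim1$. Then on the event $\|f_1\|,\|f_2\|\gtrsim1$,*
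$$\Pr_X[\hat f_1\ne\hat f_2]\approx D_c(\rho(f_1,f_2)),\qquad\langle f_1,\hat f_2\rangle\approx\gamma_c\,\langle f_1,f_2\rangle/\|f_2\| .$$

*Proof.* Let $Q'$ be the Gram matrix of $f_1,f_2$. Lemma A.2 gives $Q'\approx Q$. Both claimed relations are exact for $N_{Q'}$: the first by definition, and the second by regressing one Gaussian block on the other.

For $0<\theta\le1$, consider the following functions of $(v_1,v_2)\in\mathbb R^c\times\mathbb R^c$:
$$\operatorname{tr}J(v_i/\theta),\qquad\sigma(v_1/\theta)^\top\sigma(v_2/\theta),\qquad\theta^{-1}\tanh(\theta v_1)^\top\sigma(v_2/\theta).$$
Their first three derivatives are at most $C\theta^{-4}$. We compare their means under $(f_1,f_2)$, $(u_1,u_2)$, $N_Q$ and $N_{Q'}$ in turn. The three steps use the Lipschitz bound, Lemma A.2 and Gaussian interpolation. The total change is $\theta^{-4}$ times a quantity that is $\approx0$, with constants independent of $\theta$.

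By (4) and the inequality $|x-\tanh x|\le x^2$, the means of the last two functions approximate $\langle\hat f_1,\hat f_2\rangle$ and $\langle f_1,\hat f_2\rangle$ with error
$$\lesssim\theta+\sum_i\big(\mathbb E_X\operatorname{tr}J(f_i/\theta)\big)^{1/2}.$$
The same bound holds under $N_{Q'}$. There the mean of each trace is $\lesssim\theta$ by (5), and the comparison above transfers this to $f_i$. Taking $\theta$ to be a sufficiently small fixed power of $\eta$ completes the proof. ∎

The next lemma says that an equivariant nonlinearity acts linearly when tested against the features. We prove it by using the error itself as the test direction in Lemma A.1.

**Lemma A.4 (Linearization).** *Let $u_1,u_2$ be $\ell$-regular. Let $\phi:\mathbb R^c\times\mathbb R^c\to\mathbf 1^\perp$ be equivariant, with first and second derivatives bounded by $A\ge1$. Let $D_j\phi$ be its Jacobian in the $j$-th argument, and put $a_j=\mathbb E\operatorname{tr}D_j\phi(u_1,u_2)/(c-1)$. Then*
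$$\mathbb E\,\big\|K\big(\phi(u_1,u_2)-a_1u_1-a_2u_2\big)\big\|^2\le CA^4\ell^3\chi .$$

*Proof.* Equivariance and $\mathbf 1^\top\phi=0$ give $\mathbb ED_j\phi(u_1,u_2)=a_j\Pi$. Define
$$V(\Xi)=\mathbb E_X\big[z\,(\phi(u_1,u_2)-a_1u_1-a_2u_2)^\top\big].$$
This is the head of a $CA\ell$-regular function, so $\mathbb EV=0$. Its $k$-th column $v$ satisfies
$$\mathbb E|v|^2=\mathbb E[(v^\top z)\phi_k(u_1,u_2)]-\sum_ja_j\,\mathbb E[(v^\top z)u_{j,k}].$$
Since $\Pi u_j=u_j$, this is exactly the difference bounded in Lemma A.1. It is therefore at most $CA(A\ell)^3\chi$. The norm in the statement is at most $|V|$. ∎

### A.3 Proof of Theorem 4.1

Let $\Theta^\circ(y)$ minimize the population version of (1). Given $y$, the empirical gradient at $\Theta^\circ(y)$ is centered, with expected squared norm at most $2d/n$. So $\Theta\approx\Theta^\circ(y)$ by (6). The same inequality gives $|\Theta^\circ(y)-\Theta^\circ(y')|\le\|y-y'\|/\lambda$. Hence $u=\Theta^\circ(y_\omega(\Xi))^\top h_s$ is $ML$-regular given $\omega$, and $s\approx u$.

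The optimality condition gives $\lambda u=K(y_\omega-\sigma(u))$. By Lemma A.4, we have $K(\sigma(u)-\mathbf 1/c)\approx bKu$ for some $b\in(0,1]$. Whitening gives $Ku=u$, so
$$(\lambda+b)\,s\approx K(y-\mathbf 1/c).$$
Both $g$ and $s$ are fixed by $K$ and have coordinates summing to zero. Therefore $\langle y,f\rangle\approx(\lambda+b)\langle s,f\rangle$ for $f\in\{g,s\}$.

We have $\mathbb E\|g\|^2=(c-1)\mathbb E|h^\star|^2/d\in[1/M,c]$. By Lemma A.2,
$$\|g\|^2\approx\mathbb E\|g\|^2\in[1/M,c]. \tag{7}$$
Corollary A.3 with $f_1=f_2=g$ now gives
$$1-r_w\approx\frac{(\lambda+b)\langle s,g\rangle}{\gamma_c\|g\|}.$$
If $1-r_w\ge1/M$, it follows that $\|s\|\gtrsim1$ and $\rho(g,s)\gtrsim1$. Applying Corollary A.3 again gives
$$1-r_m\approx\frac{(\lambda+b)\|s\|}{\gamma_c},\qquad1-r_s\approx\rho(g,s).$$
Thus $1-r_w\approx(1-r_s)(1-r_m)$, which is the claimed identity. Since $r_m\ge0$ and $1-r_s>0$, we also get $r_s\le r_w+\varepsilon$. ∎

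### A.4 Truncation and the Proof of Proposition 5.1

Put $\tilde z=z\,\mathbb 1\{|z|^2\le2d\}$ and $\Lambda=24M^2$. The next lemma applies to (1) on any block of $z$. A point with $\tilde z_i=0$ contributes no gradient, so its label is irrelevant.

**Lemma A.5.**

1. *We have $\Pr[\tilde z\ne z]\le\chi$ and $\mathbb E|\tilde z^\top A\tilde z-\operatorname{tr}(A\Sigma)|\le3\chi d\|A\|_{\rm op}$.*
2. *Replacing every $z_i$ with $\tilde z_i$ moves the minimizer by a distance whose supremum over labels has mean $\lesssim\sqrt\chi$.*
3. *With probability at least $1-1/d$, we have $\|\frac1n\sum_i\tilde z_i\tilde z_i^\top\|_{\rm op}\le\Lambda$. On this event, changing the labels from $y_i$ to $y_i'$ moves the truncated minimizer by at most*
$$\lambda^{-1}\sqrt\Lambda\,\Big(\frac1n\sum_{i:\,\tilde z_i\ne0}|y_i-y_i'|^2\Big)^{1/2}.$$

*Proof.* Homogeneity with $A=I$ gives $\mathbb E\big||z|^2-d\big|\le\chi d$. Hence $\Pr[\tilde z\neq z]\le\chi$ and $\mathbb E|z-\tilde z|^2\le2\chi d$. Part 1 follows.

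For part 2, each column of the change in the gradient has norm at most
$$\sup_{|v|\le1}\frac1n\sum_i|v^\top(z_i-\tilde z_i)|.$$
For fixed $v$, the mean of this average is at most $\sqrt{3\chi}$. By symmetrization and contraction, taking the supremum adds at most $2\sqrt{2\chi d/n}$. Now apply (6).

For part 3 we use the intrinsic-dimension matrix Chernoff bound [24, Theorem 7.2.1]. Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $R$, with $\mathbb EY\preceq\Sigma$. For $x\ge1+R/\|\Sigma\|_{\rm op}$, that bound gives
$$\Pr\big[\|Y\|_{\rm op}\ge x\|\Sigma\|_{\rm op}\big]\le\frac{2\operatorname{tr}\Sigma}{\|\Sigma\|_{\rm op}}\,(e/x)^{x\|\Sigma\|_{\rm op}/R}.$$
With $R=2M$ and $x=8M^2$, this is at most $2de^{-4M}\le1/d$. The last claim follows from (6). ∎

*Proof of Proposition 5.1.* Take $\theta=\chi^{1/6}$. By (4), Lemma A.2 and (5),
$$\mathbb E\|\hat g-\sigma(g/\theta)\|^2\lesssim\theta+\theta^{-3}\chi\lesssim\chi^{1/6}.$$
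For part 1, use the approximation $\mathcal T(\sigma(g/\theta))$. It has $L=M/\theta$ and $\delta\lesssim\chi^{1/12}$.

For part 2, note that $|W|^2\le2M\log c\le M^2$. Let $\omega$ be the training inputs. On the event of Lemma A.5(3), let $W_\omega$ be the truncated minimizer with labels $\sigma(g/\theta)$. Otherwise let $W_\omega=0$. Lemma A.5 and the display give $L=M\Lambda/\theta$ and $\delta\lesssim\chi^{1/12}$. In both parts, $L^3\chi\lesssim\chi^{1/2}$.

For part 3, use $\sigma(y_\omega/\theta)$, now with $\theta=\eta^{1/6}$. It is $L/\theta$-Lipschitz. The assumption on near-ties gives $\mathbb E\operatorname{tr}J(y/\theta)\le CM\theta$. By (4), its expected distance from $\hat y$ is at most $\delta/\theta+C\sqrt{M\theta}$. ∎

### A.5 The Student at Proportional Sample Size

Now let the teacher be a linear probe with a stable head. We may assume $|W_\omega|\le M$, since projecting onto that ball preserves equivariance and does not increase distances.

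In this subsection we replace $W$ with $W_\omega(\Xi)$ and truncate both training samples. By Lemma A.5, the resulting $w,s,s'$ are $\approx$ the original ones. Write $\mathsf E$ and $\mathsf{Var}$ for mean and variance over the student's sample, with $(\omega,\Xi)$ fixed. Put $\bar s=\mathsf Es$. For $\mu>0$, define
$$F_\mu=(1+\mu)K(K+\mu)^{-1},\qquad\text{so that }0\preceq F_\mu\preceq I.$$

**Lemma A.6.**

1. *There is $\zeta=\zeta(\omega,\Xi)$ with $\mathbb E\zeta\lesssim\eta$ such that $\mathsf{Var}\|s\|^2\lesssim\zeta$, and $\mathsf{Var}\langle s,f\rangle\lesssim\zeta\|f\|^2$ for every fixed $f$.*
2. *There are $\mu>0$ and $1\lesssim\alpha\lesssim1$, depending only on $\omega$, such that $\bar s\approx\alpha F_\mu w$.*
3. *If $\lambda\le1$ and $n\ge d/\lambda$, then $\mu\le C\sqrt\lambda$.*

*Proof.* Let $x_j$ be the strong block of $\tilde z_j$. Let $\Theta_-$ minimize (1) with the $n$-th summand deleted, and put $s_-=\Theta_-^\top h_s$. The Hessian of that objective at $\Theta_-$ is
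$$H[V]=\lambda V+\frac1n\sum_{j<n}x_jx_j^\top V\,J(\Theta_-^\top x_j).$$
Let $\mathcal E$ be the event $\|\frac1n\sum_{j<n}\tilde z_j\tilde z_j^\top\|_{\rm op}\le\Lambda$. It does not involve $\Xi$ or the last point, and it fails with probability at most $1/d$. Given $\omega$ and the first $n-1$ points, on $\mathcal E$ the function $s_-$ is $M\Lambda L$-regular by Lemma A.5(3).

**Step 1: the last point has nearly constant leverage.** Let $\mathbf e_k$ be the standard basis of $\mathbb R^c$. Define matrices $A_{kl}$ by
$$z^\top A_{kl}z'=\frac1n\big\langle x\mathbf e_k^\top,H^{-1}[x'\mathbf e_l^\top]\big\rangle,$$
where $x,x'$ are the strong blocks of $z,z'$. Then $\|A_{kl}\|_{\rm op}\le1/(n\lambda)$. Define the $c\times c$ matrices
$$\tau=(\tilde z_n^\top A_{kl}\tilde z_n)_{kl},\qquad\bar\tau=(\operatorname{tr}(A_{kl}\Sigma))_{kl}.$$
Lemma A.5(1) gives $\mathbb E|\tau-\bar\tau|\lesssim\chi$.

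Compare two tasks, marking the second with primes, and let $\|\cdot\|_*$ be the nuclear norm. On $\mathcal E$, the resolvent identity gives
$$|\bar\tau-\bar\tau'|\le\frac{C\|H-H'\|_*}{n\lambda^2}\le\frac C{n^2\lambda^2}\sum_{j<n}|x_j|^2\,|(\Theta_--\Theta_-')^\top x_j|\lesssim|\Theta_--\Theta_-'|.$$
So $\bar\tau$ has Lipschitz constant $\lesssim L$ in $\Xi$. Its mean over $\Xi$ commutes with permutations. That mean therefore acts on $\mathbf 1^\perp$ as a scalar $t\in[0,d/(n\lambda)]$, which depends only on $\omega$ and the first $n-1$ points. We conclude that
$$\mathbb E\big[|(\tau-tI)\Pi|\,\mathbb 1_{\mathcal E}\big]\lesssim\eta. \tag{8}$$

**Step 2: one Newton step accounts for the last point.** Define $\psi(u,v)$ as the solution of
$$\psi=\sigma(u)-\sigma(v+t\psi).$$
It exists and is unique, because $\psi\mapsto\psi+\sigma(v+t\psi)$ is the gradient of a strongly convex function. It is equivariant, lies in $\mathbf 1^\perp$, and has norm at most $\sqrt2$. With $J_*=J(v+t\psi)$, implicit differentiation gives
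$$D_1\psi=(I+tJ_*)^{-1}J(u),\qquad D_2\psi=-(I+tJ_*)^{-1}J_*. \tag{9}$$
Since $t\le M^2$, its first and second derivatives are $\lesssim1$.

Let $w_n$ be the teacher's logit vector at $\tilde z_n$, and put $v_n=\Theta_-^\top x_n$ and $\psi_n=\psi(w_n,v_n)$. Define
$$\Delta=\frac1nH^{-1}[x_n\psi_n^\top],\qquad Z=\Theta-\Theta_--\Delta .$$
Then $\Delta^\top x_n=\tau\psi_n$. We claim that
$$n\,\mathbb E|Z|^2\lesssim\eta. \tag{10}$$

By Taylor expansion, the gradient of the full objective at $\Theta_-+\Delta$ equals
$$\frac1nx_n\big(\sigma(v_n+\tau\psi_n)-\sigma(v_n+t\psi_n)\big)^\top+\frac1n\sum_{j<n}x_j\xi_j^\top,$$
with remainders $|\xi_j|\le C|\Delta^\top x_j|^2$. So on $\mathcal E$, inequality (6) gives
$$\sqrt n\,|Z|\lesssim|(\tau-tI)\Pi|+\Big(\sum_{j<n}|\Delta^\top x_j|^4\Big)^{1/2}. \tag{11}$$

The $k$-th entry of $\Delta^\top x_j$ is $\sum_l\psi_{n,l}\,\tilde z_j^\top A_{kl}\tilde z_n$. Fix $k,l$, condition on everything except the last point, and put $q_j=A_{kl}^\top\tilde z_j$. For any signs $\epsilon_j$, on $\mathcal E$,
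$$\Big\|\sum_{j<n}\epsilon_jq_jq_j^\top\Big\|_{\rm op}\le\frac{\Lambda}{n\lambda^2}\lesssim\frac1d .$$
Apply Lemma A.5(1) to this matrix, and average over uniform signs. Khintchine's inequality gives
$$\mathbb E\Big(\sum_{j<n}\big((q_j^\top\tilde z_n)^2-q_j^\top\Sigma q_j\big)^2\Big)^{1/2}\lesssim\chi .$$
Also $q_j^\top\Sigma q_j\lesssim1/n$, so the centering terms contribute $\lesssim n^{-1/2}\lesssim\chi$. Summing over $k,l$ shows that the last term of (11) has mean $\lesssim\chi$ on $\mathcal E$.

With (8), this gives $\mathbb E[\sqrt n|Z|\mathbb 1_{\mathcal E}]\lesssim\eta$. On the other hand, we always have
$$|\Theta-\Theta_-|,\ |\Delta|\le\frac{\sqrt2\,|x_n|}{n\lambda}\lesssim n^{-1/2}. \tag{12}$$
So $\sqrt n|Z|\lesssim1$ everywhere, and (10) follows.

**Step 3: variances.** Put $\zeta=n\mathsf E|Z|^2+1/n$. If a matrix $V$ does not depend on the last point, then $\langle V,\Delta\rangle=\frac1nx_n^\top H^{-1}[V]\psi_n$. Its second moment over that point is at most $2|V|^2/(n\lambda)^2$. If also $|V|\le1$, it follows that
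$$n\,\mathsf E\langle V,\Theta-\Theta_-\rangle^2\lesssim\zeta .$$
Take $V$ proportional to $\mathbb E_X[h_sf^\top]$. Efron–Stein and exchangeability then bound $\mathsf{Var}\langle s,f\rangle$. For the norm, write
$$\|s\|^2-\|s_-\|^2=2\big\langle\mathbb E_X[h_sh_s^\top]\Theta_-,\ \Theta-\Theta_-\big\rangle+\|s-s_-\|^2 .$$
The same argument applies to the first term, since $|\Theta_-|\lesssim1$. The second term is $\lesssim1/n$ by (12). This proves part 1.

**Step 4: the mean.** Every error in this step has expected norm $\lesssim\sqrt\eta$, so we may average errors over the sample. Optimality and exchangeability give
$$\lambda\,\mathsf E\Theta=\mathsf E\big[x_n(\sigma(w_n)-\sigma(\Theta^\top x_n))^\top\big].$$
We have $\Theta^\top x_n=v_n+\tau\psi_n+Z^\top x_n$. By (8), (10) and boundedness, the residual $\sigma(w_n)-\sigma(\Theta^\top x_n)$ has expected squared distance $\lesssim\eta$ from $\psi_n$. Since $\mathsf E[x_nx_n^\top]\preceq I$, we may replace the residual with $\psi_n$. Undoing the truncation of the last point costs at most $\sqrt{2\chi}$. Integrating over that point gives
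$$\lambda\bar s\approx\mathsf E\,[K\psi(w,s_-)].$$

Apply Lemma A.4 on $\mathcal E$, conditionally on $\omega$ and the first $n-1$ points. Off $\mathcal E$, all terms are $\lesssim1$. We obtain
$$\lambda\bar s\approx\mathsf E\,[aKw-bKs_-],$$
where
$$a=\frac{\mathbb E_{\Xi,X}\operatorname{tr}D_1\psi(w,s_-)}{c-1},\qquad b=-\frac{\mathbb E_{\Xi,X}\operatorname{tr}D_2\psi(w,s_-)}{c-1}.$$
By (9), both numbers lie in $(0,1]$. They do not depend on $\Xi$. Moreover, $\operatorname{tr}D_1\psi\ge\operatorname{tr}J(w)/(1+t)$. Since $\|w\|\le M$, Lemma A.2 and (5) give $a\gtrsim1$.

Put $\bar a=\mathsf Ea$ and $\bar b=\mathsf Eb$. By (12), we may replace $s_-$ with $s$. By part 1,
$$\|\mathsf E[bs]-\bar b\bar s\|=\sup_{\|f\|\le1}\mathsf E\big[(b-\bar b)\langle s-\bar s,f\rangle\big]\lesssim\sqrt\zeta .$$
Hence $(\lambda+\bar bK)\bar s\approx\bar aKw$. This proves part 2, with $\mu=\lambda/\bar b$ and $\alpha=\bar a/(\lambda+\bar b)$.

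For part 3, we have $t\le1$. Adding $t\psi$ then changes the gap of a logit vector by at most $2$. So (9) gives $b\ge C^{-1}\mathbb E_{\Xi,X}\operatorname{tr}J(s_-)$. Since $\|s_-\|\le C/\sqrt\lambda$, Lemma A.2 and (5) give $b\ge\sqrt\lambda/C$ on $\mathcal E$. Thus $\bar b\ge\sqrt\lambda/C$ and $\mu\le C\sqrt\lambda$. ∎

### A.6 Proof of the Accuracy Law for Multiple Classes

We return to the original $w,s,s'$. Put
$$\rho_w=\rho(g,w),\quad\rho_s=\rho(g,s),\quad\rho_m=\rho(w,s),\quad\rho_0=\rho(s,s').$$

**Theorem A.7.** *Let $c\ge2$, and let the teacher be a linear probe with an $(L,\delta)$-stable head. Let $F=F_\mu$ be as in Lemma A.6. On the event $\|w\|\ge1/M$, we have $e_w\approx D_c(\rho_w)$. If in addition $\|Fw\|\ge M^{-3}$, then $\rho_m,\rho_0\gtrsim1$,*
$$e_s\approx D_c(\rho_s),\qquad m\approx D_c(\rho_m),\qquad m_0\approx D_c(\rho_0),$$
*and*
$$\rho_s\approx\frac{\rho_0}{\rho_m}\cdot\frac{\langle w,Fw\rangle}{\|Fw\|^2}\cdot\frac{\langle w,Fg\rangle}{\|w\|\,\|g\|}. \tag{13}$$

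*Proof.* For the modified functions of Appendix A.5, Lemma A.6 gives
$$\langle s,g\rangle\approx\alpha\langle Fw,g\rangle,\qquad\langle s,w\rangle\approx\alpha\langle Fw,w\rangle,\qquad\|s\|\approx\|s'\|.$$
Apply its variance bound first to $s'$ with $f=s$, and then to $s$ with $f=\bar s$. This gives $\langle s,s'\rangle\approx\alpha^2\|Fw\|^2$. All norms are $\lesssim1$, by (7) and the bounds on the heads. So these relations pass to the original functions.

If $\|Fw\|\ge M^{-3}$, Cauchy–Schwarz gives $\|s\|,\|s'\|\gtrsim1$. Hence
$$\rho_s\approx\frac{\alpha\langle Fw,g\rangle}{\|s\|\|g\|},\qquad\rho_m\approx\frac{\alpha\langle Fw,w\rangle}{\|s\|\|w\|},\qquad\rho_0\approx\frac{\alpha^2\|Fw\|^2}{\|s\|^2}.$$
Since $\langle Fw,w\rangle\ge\|Fw\|^2$, the last two are $\gtrsim1$. Eliminating $\alpha/\|s\|$ gives (13).

Finally, condition on $\omega$ and both samples. Set the modified students to zero if the event of Lemma A.5(3) fails for either sample. Then $g$ and the modified $w,s,s'$ are regular with constant $\lesssim L$, and are $\approx$ the originals. Corollary A.3 gives the four disagreement rates. ∎

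*Proof of Theorem 4.2.* Whitening gives $F=K=K^2$, so the middle factor of (13) is $1$. Dominance gives $\langle w,Kg\rangle=\langle w,g\rangle$, so the last factor is $\rho_w$. It also gives $\|Fw\|\ge\rho_w\|w\|$. Since $\rho_w\approx\cos(\pi e_w)\ge2/M$, the condition $\|Fw\|\ge M^{-3}$ holds. Therefore $\rho_s\approx\rho_w\rho_0/\rho_m$. The theorem follows from $\cos(\pi D_2(\rho))=\rho$ and $\rho_m,\rho_0\gtrsim1$. ∎

**The law for $c$ classes.** The Hermite expansion of $N\mapsto\hat N$ gives
$$1-D_c(\rho)=\frac1c+\sum_{k\ge1}p_k\rho^k,\qquad p_k\ge0,\qquad\sum_{k\ge1}p_k=1-\frac1c .$$
Here $p_1=|\mathbb E[\hat NN^\top]|^2>0$. So $D_c$ restricted to $[0,1]$ has a Lipschitz inverse $R_c$ on $[0,1-\frac1c]$, which we extend by zero to $[0,1]$.

Agreement on a given class is an orthant event for the coordinate differences of $N$ and $N'$. Their cross-covariances increase with $\rho$. By Slepian's inequality, $D_c$ is therefore nonincreasing on all of $[-1,1]$. It follows that $e_w\le1-\frac1c-\frac1M$ forces $\rho_w\ge\frac1{2M}$.

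Assume this bound on $e_w$, together with $\|w\|\ge1/M$ and conditions 1–3 of Theorem 4.2. The preceding proof applies, and all four correlations are positive. With probability at least $1-\varepsilon$, we obtain
$$\left|R_c(e_s)-R_c(e_w)\,\frac{R_c(m_0)}{R_c(m)}\right|\le\varepsilon .$$

*Proof of Corollary 4.3.* Since $\tan x\ge x$ on $[0,\pi/2)$, for $0\le a\le b<\frac12$ we have
$$\frac{\cos(\pi a)}{\cos(\pi b)}\ge e^{x},\qquad x=\frac{\pi^2}2(b^2-a^2)\le\frac{\pi^2}8 .$$
On this range, $e^x-1\ge x$ and $1-e^{-x}\ge x/2$. Insert these bounds into (2). To convert differences of cosines into differences of rates, use
$$2(b-a)^2\le\cos(\pi a)-\cos(\pi b)\le\pi(b-a)\qquad(0\le a\le b\le1).$$
Both claims follow with error $2\sqrt\varepsilon$, which is absorbed by increasing $C$. ∎

*Proof of Theorem 4.4.* We have $I-F=\mu(I-K)(K+\mu)^{-1}$. Hence $\|g-Fg\|\le\|g-Kg\|$. If $g=\Theta_*^\top h_s$, then also
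$$\|g-Fg\|\le\sup_{k\ge0}\frac{\mu\sqrt k}{k+\mu}\,|\Theta_*|=\frac{\sqrt\mu}2\,|\Theta_*| .$$
Under the stated conditions on $\lambda$ and $n$, Lemma A.6(3) bounds this by $C\lambda^{1/4}|\Theta_*|$. So for either choice of $\beta$, we have $\|g-Fg\|\le\beta\|g\|$.

The last factor of (13) is therefore at least $\rho_w-\beta\ge\frac1{2M}$. In particular $\|Fw\|\ge M^{-3}$, so Theorem A.7 applies. The middle factor of (13) is at least $1$, because $0\preceq F\preceq I$. Replacing correlations with cosines completes the proof. ∎
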